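# Normalized Penalty Methods for Generalized-Smooth Bilevel Optimization: An Exact Criterion for Convergence of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient steps are a standard remedy for unbounded smoothness. Zhang, Huang and Huang (2025) used them, block by block, in their penalty method PNGBiO for bilevel problems with a nonconvex lower level. That method returns its last iterate, while its stationarity bound concerns the best one. We determine when normalized penalty methods converge. Take step lengths of order $t^{-q}$ with $0<q\le1$, penalties of order $t^p$, any piecewise smooth norm, and at least three upper-level variables. We prove that all bounded runs on all tame problems converge **if and only if the norm is Euclidean, $q=1$ and $p=0$**. Convergence persists for unbounded penalties of subpolynomial growth and requires no knowledge of smoothness constants. The criterion also settles the single-level question: the Łojasiewicz convergence theorem survives normalization only for Euclidean norms with harmonic steps. In particular, square-summable steps do not suffice. Finally, we show that PNGBiO with prescribed step lengths can diverge from almost every initial point, even when the lower level is a strongly convex quadratic.

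## 1. Introduction

We consider the bilevel problem

$$\min_{x\in\mathbb R^d,\ y\in\mathbb R^m} f(x,y)\qquad\text{s.t.}\qquad y\in\arg\min_{y'}g(x,y'),\tag{1}$$

where $g(x,\cdot)$ is weakly convex and neither gradient is assumed globally Lipschitz. Liu et al. (2024) replace the constraint by the vanishing of the Moreau gap

$$G(x,y)=g(x,y)-\min_\theta\Big\{g(x,\theta)+\frac1{2\gamma}\|\theta-y\|^2\Big\},\tag{2}$$

and descend on $G+f/c_t$ with a growing penalty $c_t$. To handle generalized smoothness at both levels, Zhang, Huang and Huang (2025) normalize the $x$-step and the $y$-step separately. They take $c_t\asymp t^{1/4}$, and their experiments use step lengths of order $t^{-q}$ with $q$ between $0.44$ and $0.8$.

Does such a method converge to a point? For ordinary gradient descent on a semialgebraic or analytic function, every bounded run has finite length and therefore converges. That argument is unavailable here, because prescribed nonsummable steps produce infinite length. The iterates oscillate, and convergence depends on whether the oscillations cancel. This matters in bilevel optimization, whose purpose is to select one point from a continuum of lower-level solutions.

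*Table 1. Convergence of bounded iterates.*

| Method | Objective | Steps | Converges? | Reference |
|---|---|---|---|---|
| Gradient descent | analytic | small constant | yes | Absil et al. (2005) |
| Euclidean normalized | convex, with a minimizer | $1/2<q\le1$ | yes | classical; see Shor (1985) |
| Subgradient | tame | $q=1$ | yes | Lai & Song (2025) |
| Euclidean normalized | tame, subpolynomial penalty | $q=1$ | **yes** | Theorem 5.4 |
| Euclidean normalized | tame | any $q<1$ | **no** | Theorem 5.6 |
| Euclidean normalized | tame, penalty $t^p$, any $p>0$ | $q=1$ | **no** | Theorem 5.6 |
| Non-Euclidean normalized | semialgebraic | any $q\le1$ | **no** | Theorem 5.6 |

The paper makes three contributions.

1. We prove that Euclidean normalization with harmonic steps converges. No convexity, Polyak–Łojasiewicz condition, constraint qualification or isolated solution is assumed.
2. We show that every other choice of norm or exponents fails. Each of the three conditions excludes a different mechanism of drift.
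3. We give a two-variable problem on which PNGBiO itself diverges from almost every initial point.

## 2. Related Work

### 2.1. Normalized methods and convergence of iterates

Generalized smoothness was introduced by Zhang et al. (2020) to explain clipping and normalization. Sign descent, layerwise normalization and Muon without momentum are normalized steepest descent in suitable norms (Bernstein & Newhouse, 2024). Karimireddy et al. (2019) give nonsmooth and stochastic counterexamples for sign descent. Arora et al. (2022) describe a second-order drift of normalized gradient descent along manifolds of minimizers. Josz (2026) studies its stability through stratifications, and Takezawa & Gorbunov (2026) give last-iterate rates in the convex case.

Finite-length theorems go back to Łojasiewicz and to Kurdyka (1998). The closest positive result is that of Lai & Song (2025), reproved by Chzhen & Schechtman (2026): bounded subgradient sequences of tame functions converge for step sizes of order $1/t$. It does not cover normalization, where the multiplier $\alpha_t/\|\nabla f\|$ is uncontrolled, or a changing penalty. Kong (2026) gives a tame mini-batch counterexample whose steps are not square-summable.

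Our proof borrows three ideas:

- the talweg construction of Kurdyka (1998);
- the observation that tame moving sets have integrable speed (Daniilidis & Drusvyatskiy, 2017);
- approximation by functions whose gradients are tangent to a stratification (Drusvyatskiy & Larsson, 2015).

We prove the versions that we need.

### 2.2. Bilevel optimization with nonconvex lower level

Liu et al. (2024) and Zhang, Huang and Huang (2025) bound the smallest penalized residual among the first $T$ iterates. Alcantara, Inoue & Takeda (2026) obtain an $\widetilde O(\varepsilon^{-3})$ complexity for KKT points of a relaxed gap constraint. Bounds of this kind do not decide whether the iterates converge.

## Notation

We write $z=(x,y)\in\mathbb R^n$ with $n=d+m$. The standard Euclidean norm is $\|\cdot\|$. The gradients in $x$, $y$ and $z$ are $\nabla_1$, $\nabla_2$ and $\nabla$. The letters $C,N$ denote large constants that may change from line to line.

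## 3. Preliminaries

Let $g(x,\cdot)$ be $\kappa$-weakly convex, with $\gamma\kappa<1$, and let $\nabla g$ be locally Lipschitz. By strong convexity, the minimizer $\theta^*(z)$ in (2) is unique and locally Lipschitz. By Danskin's theorem,

$$\nabla G(z)=\nabla g(x,y)-\nabla g(x,\theta^*(z)).\tag{3}$$

Moreover $G\ge0$, with equality exactly when $\nabla_2g(z)=0$. We set

$$\Psi(z,c)=G(z)+f(z)/c,\qquad R_t=\|\nabla f(z^t)+c_t\nabla G(z^t)\|.$$

The residual $R_t$ is the one used for PNGBiO.

A set or function is *tame* if it is definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ (van den Dries & Miller, 1996). This class contains semialgebraic functions, real powers, and analytic functions restricted to compact boxes. If $g$ is tame, so is $G$.

## 4. Penalty Normalized Gradient Methods

Fix a norm $\|\cdot\|_\circ$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We call it *piecewise smooth* if $\|\cdot\|_*$ is $C^2$ on a dense open set, and *Euclidean* if it comes from an inner product. Let $J(0)=0$. For $\xi\ne0$, let $J(\xi)$ maximize $\langle\xi,v\rangle$ over $\|v\|_\circ\le1$, with ties broken in any way.

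**Algorithm 1 (normalized penalty method).** From any initial index $t_0\ge1$ and any initial point, iterate

$$z^{t+1}=z^t-\alpha_tJ\big(\nabla\Psi(z^t,c_t)\big).$$

The norm $\max\{\|x\|,\|y\|\}$ normalizes the two blocks separately. The $\ell_\infty$ norm gives sign descent, and the spectral norm gives orthogonalized updates. All three are piecewise smooth. When $g=0$, Algorithm 1 is normalized steepest descent on $f$.

PNGBiO also alternates between the blocks and tracks $\theta^*$ with one gradient step.

**Algorithm 2 (PNGBiO; Zhang, Huang and Huang, 2025).** With the convention $0/0=0$, iterate

$$\begin{aligned}
\theta^{t+1}&=\theta^t-\eta\big(\nabla_2g(x^t,\theta^t)+(\theta^t-y^t)/\gamma\big),\\
d_x^t&=\nabla_1f(x^t,y^t)/c_t+\nabla_1g(x^t,y^t)-\nabla_1g(x^t,\theta^{t+1}),\\
x^{t+1}&=x^t-\alpha_td_x^t/\|d_x^t\|,\\
d_y^t&=\nabla_2f(x^{t+1},y^t)/c_t+\nabla_2g(x^{t+1},y^t)+(\theta^{t+1}-y^t)/\gamma,\\
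y^{t+1}&=y^t-\beta_td_y^t/\|d_y^t\|.
\end{aligned}$$

## 5. Convergence Analysis

We state the assumptions and results here and prove them in Appendix A.

**Assumption 5.1.** The functions $f,g$ are $C^1$ with locally Lipschitz gradients, and $g(x,\cdot)$ is $\kappa$-weakly convex with $\gamma\kappa<1$.

**Assumption 5.2.** The functions $f,g$ are tame.

Every generalized-smooth $C^1$ function has a locally Lipschitz gradient. For statements about bounded runs, tameness is needed only on a large ball, so real-analytic objectives are covered.

**Theorem 5.3 (exact criterion).** *Let $d\ge3$ and let the norm be piecewise smooth. Let $\alpha_t=at^{-q}$ and $c_t=\underline c\,t^p$, where $a,\underline c>0$, $0<q\le1$ and $p\ge0$. The following are equivalent.*

1. *Every bounded run of Algorithm 1 converges, on every problem satisfying Assumptions 5.1 and 5.2.*
2. *The norm is Euclidean, $q=1$ and $p=0$.*

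This combines Theorems 5.4 and 5.6 below. For $q>1$ the steps are summable, so convergence is trivial and the limit need not be stationary.

### 5.1. Convergent Setting

**Theorem 5.4.** *Under Assumptions 5.1 and 5.2, let the norm be Euclidean and let $\alpha_t=a/t$ for any $a>0$. Suppose that $c_t$ is constant, or that*

$$c_t\uparrow\infty,\qquad c_t=t^{o(1)},\qquad c_{t+1}-c_t=O(c_t/t).\tag{4}$$

*Then every bounded run of Algorithm 1 converges, and $R_t=O(t^{-\delta})$ for some $\delta>0$. If $c_t=c$ is constant and $\Psi(\cdot,c)$ is coercive, every run is bounded.*

*Remark 5.5.* Under (4), the limit $z^*$ satisfies $\nabla G(z^*)=0$. If $g(x,\cdot)$ is strictly convex, (3) then gives $G(z^*)=0$. For a nonconvex lower level, the descent lemma gives $G(z^*)=0$ whenever

$$G(z^{t_0})+\frac{f(z^{t_0})-\min_Bf}{c_{t_0}}+\frac L2\sum_{t\ge t_0}\alpha_t^2$$

is below the least positive critical value of $G$ on $B$. Here $B$ is a closed ball containing the run, and $L$ is a common Lipschitz constant of the gradients $\nabla\Psi(\cdot,c_t)$ on $B$.

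Suppose that $G(z^*)=0$, that $g$ is $C^2$, and that the Jacobian $A$ of $\nabla_2g$ at $z^*$ has full row rank. By (3),

$$c_t\nabla G(z^t)=(A+o(1))^\top\lambda_t,\qquad\lambda_t=c_t(y^t-\theta^*(z^t)).$$

Since $R_t\to0$, the $\lambda_t$ are bounded. Hence $z^*$ is a KKT point of $\min\{f:\nabla_2g=0\}$.

### 5.2. Nonconvergent Settings

**Theorem 5.6.** *In the setting of Theorem 5.3, suppose that one of the following holds:*

- *(a) the norm is Euclidean and $q<1$;*
- *(b) the norm is Euclidean, $q=1$ and $p>0$;*
- *(c) the norm is not Euclidean.*

*Then some problem satisfying Assumptions 5.1 and 5.2 has a bounded run that does not converge. The function $f$ is bounded, and $f,g$ are $C^2$ with bounded second derivatives. In (a) and (c) we can take $g=0$, and in (c) the function $f$ is semialgebraic.*

The runs in Theorem 5.6 start from specially chosen points. For PNGBiO, the lag of $\theta^t$ creates a drift from almost every point.

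**Theorem 5.7.** *Let $\alpha_t=at^{-q}$ and $\beta_t=bt^{-q}$, with $a,b>0$ and $0<q\le1$, and let $0<\eta<\gamma$. For sufficiently small $\mu>0$, take $x,y\in\mathbb R$ and*

$$g(x,y)=\frac\mu2\Big(y-\frac bax\Big)^2.$$

*Let $f=f(x)$ satisfy $\sup|f'|/(c_t\alpha_t)\to0$. Then, from Lebesgue-almost every initial $(x,y,\theta)$, Algorithm 2 satisfies $|x^t|\to\infty$ and $|y^t|\to\infty$.*

*Remark 5.8.* Theorem 5.7 applies to $f=0$ with every penalty schedule. If $c_t\asymp t^p$ and $q<p$, it also applies to $f=\sqrt{1+x^2}$. Problem (1) then has a unique solution, yet $f(x^t)\to\infty$. These are prescribed step lengths, of the form used in the PNGBiO experiments. The convergence theorem of that paper additionally imposes gradient-dependent bounds on the steps.

## 6. An Illustrative Example

Case (c) has a simple unbounded analogue. Apply sign descent to the convex function

$$f(z)=(3z_1-z_2-2z_3)_+^2+(3z_2-z_3-2z_1)_+^2+(3z_3-z_1-2z_2)_+^2,$$

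which is invariant along $e=(1,1,1)$. Let $W_t$ cycle through $\frac23(1,0,-1)$, $\frac23(-1,1,0)$ and $\frac23(0,-1,1)$.

Near the rays through these points, the steps are $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. Their projections onto $e^\perp$ are $W_{t+1}-W_t$. The three points sum to zero, so formula (8) below gives a run whose projection is $\alpha_t(W_t+o(1))$. The three steps, however, sum to $e$. The run therefore escapes along the line of minimizers at a speed of order $\alpha_t$.

## 7. Conclusion

Among the power-law methods of Theorem 5.3, only Euclidean normalization with harmonic steps and a fixed penalty always converges on bounded runs. Subpolynomial growth of the penalty preserves this property. The positive theorem uses exact proximal points, and its exponent $\delta$ depends on the problem, so it is not a worst-case complexity bound. We leave open whether the failures in Theorem 5.6 can occur from open sets of initial points.

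## A. Appendix

We use the following standard facts. For F1, F2 and F4 see van den Dries & Miller (1996) and Coste (2000). For F3 see Loi (1997, 1998).

**F1.** Tame sets admit $C^k$ cell decompositions and tame choice functions. A tame $C^1$ function has finitely many critical values. As $c\to\infty$, a tame function of $c$ is eventually $C^k$ and monotone, and is either zero or asymptotic to a multiple of a power of $c$. If it is bounded, its derivative is $O(c^{-1-\nu})$ for some $\nu>0$.

**F2 (Łojasiewicz inequality).** Let $K$ be compact and $\bar c\ge2$. Let $u,w$ be continuous and tame on a closed tame subset of $K\times[\bar c,\infty)$, with $u=0$ wherever $w=0$. Then $|u|\le c^N|w|^{1/N}$ for some $N$. This reduces to the compact case by multiplying both functions by a high power of $1/c$.

**F3 (Thom–Whitney stratification).** Let $F$ be tame and $C^1$ on an open set, and fix $k$. Then $\{F=0\}$ has a finite tame $C^k$ Whitney (a)-regular stratification with the following property: every limit of unit gradients of $F$ at a point of a stratum is normal to that stratum.

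**F4.** A tame $C^k$ submanifold $M$, $k\ge2$, has a tame tubular neighborhood with a $C^{k-1}$ nearest-point projection. Every continuous tame $\rho_0>0$ on $M$ has a tame $C^k$ minorant $\rho>0$ whose gradient has norm at most $1$. To obtain $\rho$, take a high even power of a tame $C^k$ function vanishing exactly on the frontier of $M$, and multiply it by a small, polynomially decaying weight.

**Lemma A.1.** *Let $X\subset\mathbb R^n\times\mathbb R$ be tame, with bounded projection to $\mathbb R^n$. Each statement below holds for some $\nu>0$ and all $(z,c)\in X$ with $c$ large.*

1. *If $U$ is tame, $C^1$ near $X$ and bounded on $X$, then $|\partial_cU|\le c^{-1-\nu}(1+\|\nabla U\|)$.*
2. *If $X$ is a $C^1$ manifold, its tangent space contains a vector $(w,1)$ with $\|w\|\le c^{-1-\nu}$.*

*Proof.* In the first case let $Q=|\partial_cU|/(1+\|\nabla U\|)$. In the second let $Q$ be the least possible $\|w\|$, or $\infty$ if there is none. Truncate $Q$ at $1$.

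We may assume that the fibers of $X$ are eventually nonempty. Choose a tame curve $z(c)$ on which $Q$ is at least half its supremum over the fiber. Along this curve,

$$Q\le\Big|\frac d{dc}U(z(c),c)\Big|+\|z'(c)\|$$

in the first case, and $Q\le\|z'(c)\|$ in the second. Apply F1. ∎

### A.1. Convergent Setting

We use only that $f,G$ are tame with locally Lipschitz gradients. A linear change of variables therefore makes the norm standard. A constant penalty reduces to (4) on replacing $(G,f,c_t)$ by $(\Psi(\cdot,c),0,\log t)$ for large $t$.

Assume (4), and let $B$ be a closed ball containing the run. Every fixed power of $c_t$ is $t^{o(1)}$.

**Lemma A.2.** *There are a bounded tame function $\ell$ and $\delta>0$ such that $|\Psi(z^t,c_t)-\ell(c_t)|\le t^{-\delta}$ for all large $t$.*

*Proof.* **Step 1: strips.** For $s\in\Psi(B,c)$, choose tamely a point $\zeta(c,s)$ minimizing $\|\nabla\Psi\|$ on $B\cap\{\Psi(\cdot,c)=s\}$. For large $c$, finitely many bounded tame $C^2$ curves $\ell_0(c)<\dots<\ell_k(c)$ divide the domain of $\zeta$ into open strips. On each strip, $\zeta$ is $C^1$ and each $\partial_s\zeta_j$ has constant sign.

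On a strip, put $\varphi=\sum_j\operatorname{sign}(\partial_s\zeta_j)\zeta_j$, which is bounded. Differentiating $\Psi(\zeta(c,s),c)=s$ gives

$$\partial_s\varphi(c,s)\,\|\nabla\Psi(z,c)\|\ge1\qquad\text{for }z\in B\text{ with }\Psi(z,c)=s.\tag{5}$$

In particular, all critical values lie on the curves $\ell_i$.

Between $\ell_{i-1}$ and $\ell_i$, define

$$\varphi^-=\varphi(c,s)-\varphi(c,\ell_{i-1}(c)+),\qquad\varphi^+=\varphi(c,\ell_i(c)-)-\varphi(c,s).$$

For large $c$, these are positive and $C^1$. By monotonicity in $s$, they extend continuously to the closed strip. By (5) and F2,

$$\frac{s-\ell_{i-1}}C\le\varphi^-\le c^N(s-\ell_{i-1})^{1/N},\qquad\frac{\ell_i-s}C\le\varphi^+\le c^N(\ell_i-s)^{1/N}.\tag{6}$$

**Step 2: motion inside a strip.** Interpolate $z^t$ and $c_t$ linearly to real $t$. Let $s(t)=\Psi(z^t,c_t)$ and $D(t)=\min_i|s(t)-\ell_i(c_t)|$. By F2, $D\le c^N\|\nabla\Psi\|^{1/N}$. Hence, for some $\delta_1>0$ and all large $t$, the inequality $D(t)>t^{-\delta_1}$ implies $\|\nabla\Psi\|\ge t^{-1/2}$.

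The gradient changes by $O(1/t)$ during a step. At almost every such time, therefore,

$$\langle\nabla\Psi,\dot z\rangle\le-\frac a{2t}\|\nabla\Psi\|.$$

Apply Lemma A.1 to $U=\varphi^\pm(c,\Psi(z,c))$. Since $\|\nabla U\|\ge1$ and $\dot c=O(c/t)$, we have $|\partial_cU|\,\dot c=o(1/t)\|\nabla U\|$. Consequently,

$$\frac d{dt}\varphi^-\le-\frac a{4t},\qquad\frac d{dt}\varphi^+\ge\frac a{4t}.\tag{7}$$

**Step 3: excursions.** Consider a maximal interval $(t_1,t_2)$ on which $D(t)>t^{-\delta_1}$. It lies in one strip, and it is bounded by (7). Discard an initial interval if necessary. For a suitable $\delta_2\in(0,\delta_1)$ there are three cases.

- It starts near the lower curve. By (6) and (7), $\varphi^-\le t_1^{-\delta_2}$ throughout, and $t_2\le2t_1$. Thus $D(t)\le Ct^{-\delta_2}$.
- It ends near the upper curve. Then $\varphi^+\le t_2^{-\delta_2}$ throughout, with the same conclusion.
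- It descends from the upper curve to the lower one.

The curves are separated by at least $c_t^{-N}\gg t^{-\delta_2}$. The index of the nearest curve therefore changes only during excursions of the third kind, and each of those lowers it by one. There are only finitely many such excursions, which proves the lemma. ∎

Put $F(z,c)=\Psi(z,c)-\ell(c)$. We next perturb a coordinate function so that normalized steps near $\{F=0\}$ barely change it.

**Lemma A.3.** *For every unit vector $e$ and every $\epsilon>0$, there are $\bar c$, $N$ and a tame function $h$, of class $C^1$ near $B\times[\bar c,\infty)$, such that on this set*

$$|h-\langle e,z\rangle|\le\epsilon,\qquad\|\nabla h\|\le C,\qquad|\langle\nabla h,\nabla F\rangle|\le c^N|F|^{1/N}\|\nabla F\|.$$

*Proof.* Work on the product $O$ of an open ball containing $B$ and a half-line of large $c$. Stratify $\{F=0\}$ by F3, with smoothness $C^{n+3}$. By Lemma A.1, we may assume that each tangent space $T_PM$ contains a vector $(w_P,1)$ with $\|w_P\|\le1$. Let

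$$V_P=\{w:(w,0)\in T_PM\}.$$

These spaces have two properties.

(i) If points $P_j$ of one stratum tend to $P$, and $w\in V_P$, then $\operatorname{dist}(w,V_{P_j})\to0$. Indeed, Whitney's condition gives tangent vectors $(w_j,\tau_j)\to(w,0)$, and we subtract $\tau_j(w_{P_j},1)$.

(ii) Every limit $v$ of $\nabla F/\|\nabla F\|$ at $P$ is orthogonal to $V_P$. Indeed, along a subsequence the unit gradients in $(z,c)$ tend to a vector $(\lambda v,\lambda')$ normal to $M$. Orthogonality to $(w_P,1)$ forces $\lambda\ne0$.

We construct $h$ with $\nabla h(P)\in V_P$ on every stratum. Start from $h=\langle e,z\rangle$ and proceed by increasing dimension. Let $M$ be the union of the strata of the current dimension, and let $Z$ be the union of the lower-dimensional ones. Inductively, $h$ is tame and $C^1$ with bounded gradient, satisfies the tangency condition on $Z$, and is sufficiently differentiable off $Z$.

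For $P\in M$, let $\xi_P$ be the component of $\nabla h(P)$ orthogonal to $V_P$, and put

$$\Xi(P)=(\xi_P,-\langle\xi_P,w_P\rangle).$$

This bounded tame field is normal to $M$ and does not depend on the choice of $w_P$. By (i), it tends to zero at frontier points of $M$ in $O$.

Let $\pi$ be the projection of F4. Choose $\rho$ as in F4, so small that the tube of radius $\rho$ lies in the tubular neighborhood, that $\|D\pi\|\le2$ there, and that

$$\rho(P)\big(1+\|D\Xi(P)\|\big)\le\epsilon'\min\{1,\operatorname{dist}(P,Z\cup\partial O)\},$$

where $\epsilon'<1/2$. Take a tame $C^{n+3}$ cutoff $\chi$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $w\perp T_PM$ in the tube, define

$$u(P+w)=\chi\big(\|w\|^2/\rho(P)^2\big)\,\langle\Xi(P),w\rangle,$$

and put $u=0$ elsewhere. Differentiation gives

$$|u|\le C\rho\|\Xi\|,\qquad\|Du\|\le C\big(\|\Xi\|+\rho\|D\Xi\|\big),\qquad Du=\Xi\ \text{ on }M.$$

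If points of the tube approach $Z$, so do their projections. Hence $u$ is $C^1$ on $O$ and vanishes on $Z$ together with its derivative.

Thus $h-u$ satisfies the tangency condition on $Z\cup M$, has bounded gradient, and differs from $h$ by at most $C\epsilon'$. Each stage loses one derivative off $Z$. At most $n$ stages are needed, because open strata impose no condition. Choosing $\epsilon'$ small at each stage gives the first two estimates.

Finally, consider the closure of the set of triples $(z,\nabla F/\|\nabla F\|,c)$ with $z\in B$, $c\ge\bar c$ and $\nabla F\ne0$. By (ii), the function $(z,v,c)\mapsto\langle\nabla h,v\rangle$ vanishes on this closure wherever $F=0$. F2 gives the last estimate. ∎

**Proof of Theorem 5.4.** *Convergence.* Take $h$ from Lemma A.3. By F2,

$$\|\nabla h(z,c)-\nabla h(z',c)\|\le c^N\|z-z'\|^{1/N}\qquad(z,z'\in B).$$

Together with Lemmas A.2 and A.3, this gives

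$$|h(z^{t+1},c_t)-h(z^t,c_t)|\le\alpha_tc_t^N\big(t^{-\delta/N}+\alpha_t^{1/N}\big),$$

which is summable. Lemma A.1 gives

$$|h(z^{t+1},c_{t+1})-h(z^{t+1},c_t)|\le C\int_{c_t}^{c_{t+1}}c^{-1-\nu}\,dc,$$

which is also summable. Hence $h(z^t,c_t)$ converges, and the upper and lower limits of $\langle e,z^t\rangle$ differ by at most $2\epsilon$. Since $e$ and $\epsilon$ are arbitrary, $z^t$ converges.

*Residual.* Lemma A.1(2) shows that $|\partial_cF|\le c^{-1-\nu}\|\nabla F\|$ on $\{F=0\}$. By F2, for $z\in B$ and large $c$,

$$|\partial_cF|\le c^{-1-\nu}\|\nabla F\|+c^N|F|^{1/N}.$$

Put $v_t=\|\nabla F(z^t,c_t)\|$. The full gradient of $F$ is Lipschitz on $B\times[\bar c,\infty)$. So, for some $\delta'\in(0,\delta)$ and all large $t$,

$$F(z^{t+1},c_{t+1})-F(z^t,c_t)\le-\tfrac12\alpha_tv_t+t^{-1-\delta'}.$$

By Lemma A.2, $\sum_{j\ge t}\alpha_jv_j=O(t^{-\delta'})$, and in particular $\liminf v_t=0$. Since $|v_{j+1}-v_j|\le C\alpha_j$, we have $v_j^2-v_{j+1}^2\le C\alpha_jv_j$. Summing gives $v_t^2=O(t^{-\delta'})$. Thus $R_t=c_tv_t$ decays polynomially.

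*Boundedness.* Let $c$ be constant and $\Psi(\cdot,c)$ coercive, and let $\Lambda$ exceed all its critical values. By F1, on a ball of large radius $r$ the gradient is $r^N$-Lipschitz, and its norm is at least $r^{-N}$ wherever $\Psi\ge\Lambda$. Since $\|z^t\|=O(\log t)$, every sufficiently late step from $\{\Psi\ge\Lambda\}$ decreases $\Psi$. Steps from the compact set $\{\Psi\le\Lambda\}$ end in a bounded set. Hence the run is bounded. ∎

### A.2. Nonconvergence for Euclidean Norms

Use cylindrical coordinates on $\mathbb R^3$, with height $r$, radius $1+\zeta$ and angle $\vartheta\in(0,2\pi)$. Let $\chi$ be a semialgebraic $C^3$ cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For small $r>0$, put

$$K(r,\vartheta)=1-\chi(\vartheta/r^N)-\chi((2\pi-\vartheta)/r^N).$$

This factor removes the discontinuity of $\vartheta$.

Suppose that heights $r_t$ and angle increments are prescribed, with $\sum_{t\ge t_0}4r_t^N<2\pi$. By a union bound, some initial angle makes $K$ equal to $1$ near every point of the resulting sequence. We call this *avoiding the cut*.

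**Proof of Theorem 5.6(a).** Take $g=0$, make the norm standard, and use three of the coordinates. Fix $0<b<\min\{q,1-q\}$. For real $t$, write $\alpha(t)=at^{-q}$ and $Y_0(t)=(t^{-b},0)$ in the $(r,\zeta)$-plane.

Let $F_0=re^{-\vartheta}$. With $r=t^{-b}$ and $\tilde\alpha=\alpha(t)/\sqrt{1+r^2}$, a normalized descent step for $F_0$ from $Y_0(t)$ reaches

$$Y_1(t)=\Big(r-\tilde\alpha,\ \sqrt{1+\tilde\alpha^2r^2}-1\Big)$$

and increases the angle by $\arctan(\tilde\alpha r)\sim at^{-q-b}$.

We have $Y_0(t+3)-Y_1(t)=\alpha(t)((1,0)+o(1))$. Let $Y_2(t)$ be the point with $\zeta>0$ at distance $\alpha(t+1)$ from $Y_1(t)$ and at distance $\alpha(t+2)$ from $Y_0(t+3)$. The unit directions of these two return steps are

$$w_1=(1/2,\sqrt3/2)+o(1),\qquad w_2=(1/2,-\sqrt3/2)+o(1).$$

For large $t$, the curves $Y_i$ are tame graphs $\zeta=\psi_i(r)$, with

$$\psi_0=0,\qquad\psi_1\asymp r^{2+2q/b},\qquad\psi_2\asymp r^{q/b},\qquad\psi_i'\to0.$$

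For $i=1,2$, regard $w_i=(w_i^r,w_i^\zeta)$ as a function of the height of $Y_i$, and set

$$\lambda_i=\frac{w_i^\zeta}{w_i^r+w_i^\zeta\psi_i'},\qquad F_i=-r-\lambda_i(r)\big(\zeta-\psi_i(r)\big).$$

On the $i$-th graph, $F_i\ne0$, and $-\nabla F_i=w_i/(w_i^r+w_i^\zeta\psi_i')$ is a positive multiple of $w_i$.

Choose $N$ so large that $bN>1$ and the bands $|\zeta-\psi_i|\le2r^N$ are disjoint for small $r$. For a large odd $M$, define

$$f=K\,\chi(\zeta/r^N)\,F_0^M+\sum_{i=1}^2\chi\big((\zeta-\psi_i)/r^N\big)F_i^M$$

for small $r>0$, and $f=0$ for $r\le0$.

On the bands, $F_i=O(r)$. The first two derivatives of the $F_i$ and of the cutoffs are bounded there by fixed powers of $1/r$. Hence $f$ is $C^2$ when $M$ is large. A further cutoff makes it compactly supported.

Start at $Y_0(t_0)$, with $t_0$ large and an angle that avoids the cut. The run visits $Y_0(t),Y_1(t),Y_2(t),Y_0(t+3)$ for $t=t_0,t_0+3,\dots$. Its angle increments tend to zero and have infinite sum, because $q+b<1$. Every point of the unit circle is therefore a limit point. ∎

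**Proof of Theorem 5.6(b).** Near the run, our penalized objective will depend only on $x$. For a Euclidean norm, $J(\xi)=P\xi/\sqrt{\xi^\top P\xi}$ with $P\succ0$. Thus $x$ follows Euclidean normalized descent with matrix $P_{xx}$, and $\Delta y=P_{yx}P_{xx}^{-1}\Delta x$. After a linear change of $x$, it suffices to treat the standard norm on three of its coordinates.

Prescribe points $x^t$ with $\zeta=0$ and $r=1/c_t$. Choose positive angle increments so that $\|x^{t+1}-x^t\|=\alpha_t$. This is possible for large $t$, because $1/c_t-1/c_{t+1}=o(\alpha_t)$. The increments are asymptotic to $\alpha_t$, so the sequence does not converge.

In the local cylindrical frame, the vector $v=(x^t-x^{t+1})/\alpha_t$ has components $v_r,v_\zeta,v_\vartheta$ that are bounded tame functions of $r$. Take $pN>1$ and avoid the cut. For $r>0$ define

$$\Theta=r^MK\,\big(v_\zeta(r)\zeta+v_\vartheta(r)\vartheta\big),\qquad\Lambda=\partial_r\Theta-r^Mv_r(r),$$

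and extend both by zero to $r\le0$. For large $M$, the functions

$$f=-r+\Lambda,\qquad H=r\sqrt{1+2(\Theta-r\Lambda)/r^2}$$

are $C^2$ near the unit circle. Cut them off outside a neighborhood of it.

The lower level $g=y_1H(x)/\sqrt\gamma$ has gap $G=H^2/2$. With $\varepsilon=1/c_t$,

$$\Psi=\tfrac12(r-\varepsilon)^2-\tfrac12\varepsilon^2+\Theta+(\varepsilon-r)\Lambda.$$

At $x^t$ we have $r=\varepsilon$, so $\nabla\Psi=\nabla\Theta-\Lambda\nabla r=r^Mv$. The prescribed sequence is therefore a run.

To bound the second derivatives of $g$, replace $y_1$ by $y_1\chi(y_1/R)$ with $R$ large. The weak-convexity modulus in $y$ is then $O(1/R)$, and the proximal points near the run do not change. ∎

### A.3. Nonconvergence for Non-Euclidean Norms

Let $\mathcal U$ be the largest open set on which $\|\cdot\|_*$ is $C^2$. It is dense and symmetric. On $\mathcal U$, the map $J=\nabla\|\cdot\|_*$ is uniquely determined, odd and $C^1$.

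We use the theorem of Kakutani (1939): a real normed space of dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.

**Lemma A.4.** *If the norm is not Euclidean, there are $\xi_1,\xi_2,\xi_3\in\mathcal U$ and positive integers $k_1,k_2,k_3$ such that the vectors $v_i=J(\xi_i)$ are linearly independent and $e=\sum_ik_iv_i$ is orthogonal to every $\xi_j$.*

*Proof.* Call a plane $S$ good if $\mathcal U\cap S$ is dense in $S$. Good planes are dense: by Baire's theorem, all nontrivial rational combinations of a generic pair of vectors lie in $\mathcal U$.

Suppose that $S$ is good and that $V=\operatorname{span}J(\mathcal U\cap S)$ has dimension at most two. For $\xi\in\mathcal U\cap S$ and $\omega\perp V$,

$$\|\xi+\omega\|_*\ge\langle\xi+\omega,J(\xi)\rangle=\|\xi\|_*.$$

By density, $\|\xi+\omega\|_*\ge\|\xi\|_*$ for all $\xi\in S$. Hence $\mathbb R^n=S\oplus V^\perp$, and the projection onto $S$ has norm one. If this held for every good plane, compactness would give such a projection for every plane, contradicting Kakutani's theorem.

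So some coplanar $\xi_1,\xi_2,\xi_3\in\mathcal U$ have independent images $v_i$. By counting dimensions, a nonzero real combination $e=\sum_ik_iv_i$ is orthogonal to their plane.

It remains to make the $k_i$ integers. Consider the three equations

$$\Big\langle\xi_j,\sum_ik_iJ(\xi_i)\Big\rangle=0,\qquad j=1,2,3.$$

Their derivative in $(\xi_1,\xi_2,\xi_3)$ is surjective. To see this, suppose that a combination with coefficients $\mu_j$ has zero derivative. With $\bar\xi=\sum_j\mu_j\xi_j$ and $H_i=DJ(\xi_i)\succeq0$, this means

$$\mu_ie+k_iH_i\bar\xi=0,\qquad i=1,2,3.$$

Pairing with $\bar\xi\perp e$ gives $k_i\langle H_i\bar\xi,\bar\xi\rangle=0$. Hence $k_iH_i\bar\xi=0$, and so $\mu_i=0$.

By the implicit function theorem, we can perturb the $k_i$ to nonzero rationals and adjust the $\xi_i$. Clear denominators, and replace $\xi_i$ by $-\xi_i$ wherever $k_i<0$. ∎

**Proof of Theorem 5.6(c).** Take $g=0$. Write $z=Y+se$ with $Y\perp e$, and let $u_i$ be the projection of $v_i$ onto $e^\perp$. Then $u_1,u_2$ are independent, $\sum_ik_iu_i=0$, and $\langle\xi_i,u_i\rangle>0$.

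**Step 1: a finite graph.** Take $\xi_4,\xi_5\in\mathcal U\cap e^\perp$ close to $\xi_1,\xi_2$, and define $v_4,v_5,u_4,u_5$ accordingly. For positive integers $R_1,R_2$, let $A=-R_1u_4+R_2u_5$. Define two directed walks in $e^\perp$.

- The loop $\mathcal C$ starts at $A$ and takes $k_2$ steps $u_2$, then $k_3$ steps $u_3$, then $k_1$ steps $u_1$.
- The path $\mathcal P$ goes from $A$ to $-A$ by $2R_1$ steps $u_4$ and then $2R_2$ steps $-u_5$.

Our graph is the union of $\pm\mathcal C$ and $\pm\mathcal P$. An edge $\pm u_i$ carries the label $\pm\xi_i$ and the number $\sigma$ defined by $\pm v_i=\pm u_i+\sigma e$. The numbers $\sigma$ sum to $1$ around $\mathcal C$ and to $-1$ around $-\mathcal C$.

We claim that the parameters can be chosen so that:

- the vertices lie on distinct rays from the origin;
- $\langle\xi,W\rangle\ne0$ whenever an edge with label $\xi$ leaves the vertex $W$.

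First take $(\xi_4,\xi_5)=(\xi_1,\xi_2)$ and $R_1\le R_2\le2R_1$. The paths $\pm\mathcal P$ bound a parallelogram centered at the origin. The loops are triangles of fixed size, attached outside two opposite corners.

Up to symmetry, two vertices on one ray must be $A+w$ and $A+w'$, where $w\ne w'$ belong to a finite set independent of $R_1,R_2$. The equation $\det(A+w,A+w')=0$ confines $(R_1,R_2)$ to a line. So does each equation $\langle\xi,W\rangle=0$ for an edge of $\mathcal C$. Choose $(R_1,R_2)$ outside these finitely many lines.

These conditions persist under small changes of $\xi_4,\xi_5$. For an edge of $\mathcal P$ leaving $W=ju_4+R_2u_5$, we have

$$\langle\xi_4,W\rangle=j\|\xi_4\|_*+R_2\langle\xi_4,v_5\rangle.$$

Its gradient in $\xi_4\in e^\perp$ is $W\ne0$, so its zero set is nowhere dense. The edges labeled $-\xi_5$ are treated in the same way. A generic small change proves the claim.

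**Step 2: an itinerary.** Fix a small $\delta>0$ and then a large $t_0$. Start at $W_{t_0}=A$ with $|s_{t_0}|<\delta/2$. At time $t$, traverse one edge and set $s_{t+1}=s_t+\alpha_t\sigma_t$. At $A$, take $\mathcal P$ if $s_t>\delta$ and $\mathcal C$ otherwise. At $-A$, take $-\mathcal P$ if $s_t<-\delta$ and $-\mathcal C$ otherwise.

A lap of $\pm\mathcal C$ changes $s$ by $\pm\alpha_t(1+O(1/t))$. Thus $|s_t|\le2\delta$, and $s_t$ crosses $[-\delta,\delta]$ infinitely often. The number of passages through $\pm\mathcal P$ up to time $t$ is $o(t)$.

We need an itinerary that keeps away from the thresholds. Put $\tau_t=t^{-1-q/2}$. Call an itinerary *safe* if $|s_t\mp\delta|>\tau_t$ at every visit to $\pm A$.

Two itineraries that have been safe so far cannot merge into the same state $(W_t,s_t)$. A first merger could occur only at $\pm A$, with one arrival by a path and the other by a loop. Let $\sigma_{\mathcal P}$ be the sum of $\sigma$ along $\mathcal P$. An arrival at $-A$ by $\mathcal P$ satisfies

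$$s_t>\delta+\tau_t+\sigma_{\mathcal P}\alpha_t-C\alpha_t/t.$$

An arrival by $-\mathcal C$ satisfies

$$s_t<\delta+\sigma_{\mathcal P}\alpha_t+C\alpha_t/t.$$

For the first lap of $-\mathcal C$, this holds because the last lap of $\mathcal C$ began at $s\le\delta$ and the two laps cancel up to $O(\alpha_t/t)$. Each later lap lowers $s$ by more than it lowers the bound. Since $\tau_t\gg\alpha_t/t$, the two arrivals differ. The argument at $A$ is symmetric, except for itineraries that have never switched. These have $s>-\delta/2$ at $A$, whereas arrivals by $-\mathcal P$ have $s=-\delta+o(1)$.

On initial values that are safe before time $t$, the map $s_{t_0}\mapsto(W_t,s_t)$ is therefore injective, and it is piecewise a translation. The initial values that first become unsafe at time $t$ have measure at most $4\tau_t$. For large $t_0$ we have $\sum_{t\ge t_0}4\tau_t<\delta$, so a safe itinerary exists. Fix one.

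**Step 3: the positions.** Define

$$Y_t=\sum_{j\ge t}\alpha_j(W_j-W_{j+1})=\alpha_tW_t-\sum_{j>t}(\alpha_{j-1}-\alpha_j)W_j,\tag{8}$$

and put $z^t=Y_t+s_te$. Then $z^{t+1}=z^t+\alpha_tJ(\xi)$, where $\xi$ labels the edge used at time $t$.

Let $\lambda$ be the sum of the vertices of $\mathcal C$, and write $W_j=E_j+\sigma_j\lambda$. The $E_j$ sum to zero around either loop, so $\sum_{j\le t}E_j=o(t)$. Summation by parts gives

$$\sum_{j>t}(\alpha_{j-1}-\alpha_j)E_j=o(\alpha_t).$$

The weights $(\alpha_{j-1}-\alpha_j)/\alpha_j$ decrease to zero, so Abel's inequality gives

$$\Big|\sum_{j>t}\frac{\alpha_{j-1}-\alpha_j}{\alpha_j}(s_{j+1}-s_j)\Big|\le4\delta\,\frac{\alpha_t-\alpha_{t+1}}{\alpha_{t+1}}\le\frac{4\delta}a\,\alpha_t.$$

Hence

$$\|Y_t/\alpha_t-W_t\|\le4\delta\|\lambda\|/a+o(1).\tag{9}$$

**Step 4: the objective.** Choose semialgebraic $C^2$ cutoffs $\chi_W$ on the unit sphere of $e^\perp$, with disjoint supports, each equal to $1$ near $W/\|W\|$. They do not depend on $\delta$. For a large odd $M$, associate the function $-\langle\xi,Y\rangle^M$ with each edge labeled $\xi$.

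If $W\ne\pm A$, let $F_W$ be the function of its unique outgoing edge. At $\pm A$, set

$$F_{\pm A}=H\,F_{\rm path}+(1-H)F_{\rm loop},\qquad H=H_0\big((\pm s-\delta)/\|Y\|^N\big).$$

Here $H_0$ is semialgebraic and $C^2$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and $qN>1+q/2$. Define

$$f(z)=\sum_W\chi_W(Y/\|Y\|)\,F_W(z),$$

with $f=0$ when $Y=0$. This function is semialgebraic, and it is $C^2$ for large $M$. Cut it off outside a ball containing the sequence.

Let $\delta$ be small and $t$ large. By (9) and safety, $f=-\langle\xi,Y\rangle^M$ near $z^t$, where $\xi$ labels the edge in use and $\langle\xi,Y_t\rangle\ne0$. Thus $\nabla f(z^t)$ is a positive multiple of $-\xi$. A tail of $(z^t)$ is therefore a bounded run. It does not converge, because $s_t$ crosses $[-\delta,\delta]$ infinitely often. ∎

### A.4. Divergence of PNGBiO

**Proof of Theorem 5.7.** Put $X=bx/a$, so that $\Delta X_t\in\{0,\pm\beta_t\}$. Define

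$$\omega=\gamma\mu,\qquad k=\frac\omega{1+\omega},\qquad\varrho=1-\eta(\mu+1/\gamma).$$

Take $\mu$ so small that $\varrho\in(0,1)$ and $\omega\le\varrho/20$. Let $P_t=y^t-X_t$. The proximal point is $y^t-kP_t$, and we denote the lag by $E_t=y^t-kP_t-\theta^{t+1}$. Substitution into Algorithm 2 gives

$$\begin{aligned}
E_{t+1}&=\varrho\big(E_t+k\Delta X_t+(1-k)\Delta y^t\big),\\
d_x^t&=f'(x^t)/c_t-(b\mu/a)(E_t+kP_t),\\
-\gamma d_y^t&=E_t-\omega kP_t+\omega\Delta X_t.
\end{aligned}$$

For each fixed finite sequence of moves, $d_y^t$ is a nonconstant affine function of the initial point. Outside a countable union of hyperplanes, $y$ therefore moves at every step.

Suppose that $y$ moves up at time $t$. Then $E_t>\omega kP_t-\omega\beta_t$ and $0\le P_{t+1}-P_t\le2\beta_t$. Hence

$$E_{t+1}\ge\varrho\omega kP_{t+1}+\tfrac12\varrho\beta_{t+1}.\tag{10}$$

For large $t$, this has two consequences.

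(i) If $y$ moves down at time $t+1$, then $E_{t+1}<\omega kP_{t+1}+\omega\beta_{t+1}$. By (10), $P_{t+1}>2\beta_{t+1}$.

(ii) If $-2\beta_{t+1}<P_{t+1}\le0$, then $E_{t+1}+kP_{t+1}\ge\varrho\beta_{t+1}/4$. Since $f'/c_t=o(\beta_t)$, the variable $X$ moves up at time $t+1$.

It follows that the property "$y$ moves up at time $t$ and $P_{t+1}\le0$" passes from $t$ to $t+1$. Indeed, $y$ moves up again by (i). Then either $P_{t+1}\le-2\beta_{t+1}$, or $P_{t+2}=P_{t+1}$ by (ii). In both cases $P_{t+2}\le0$. By symmetry, the property "$y$ moves down at time $t$ and $P_{t+1}\ge0$" also persists.

By (i), a late reversal from up to down establishes the second property. A late reversal from down to up likewise establishes the first. Thus $y$ is eventually monotone, and $|y^t|\to\infty$ because $\sum_t\beta_t=\infty$.

If $y$ eventually moves up, then $P_t$ is eventually nondecreasing and satisfies $\omega kP_t<E_t+\omega\beta_t$. The lag $E_t$ is bounded, so $P_t$ is bounded. The downward case is symmetric. Hence $|x^t|\to\infty$ as well. ∎
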